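# Minimax-Optimal Offline Reinforcement Learning via Linear Programming with Data-Generated Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** The linear-programming (LP) approach to offline reinforcement learning (RL) searches a class $W$ of density ratios for the best valid occupancy measure. Its known $O(1/\sqrt n)$ guarantees need more than realizability and single-policy coverage, such as a complete discriminator class or a value gap. We determine what is achievable when nothing more is assumed. Let $S$ be the state space, $H$ the effective horizon, $L=\log|W|\le|S|$, and $N$ the sample size divided by the bound on the ratios. The minimax suboptimality is
$$\min\Big\{1,\ \sqrt{\frac{HL}{N}}+\frac{H\sqrt{|S|}\,\big(L\min\{N,|S|\}\big)^{1/4}}{N}\Big\},$$
up to a factor $\log|S|$ in the second term, and up to constants for every fixed discount factor $\gamma\ge 1/2$. The optimal $1/\sqrt n$ term therefore needs no completeness, gap or value class, and it does not involve $|S|$. The second term is unavoidable even if the optimal value function is known. For fixed $\gamma$, the rate is attained by an LP whose constraints are generated from half of the data. For convex $W$, the LP's guarantee is obtained with polynomially many least-squares regressions.

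## 1 Introduction

Offline RL aims to learn a good policy from a fixed dataset. Its theory rests on two kinds of assumptions: what the data cover, and what the function classes can represent. The mildest standard choices are *single-policy concentrability* (SPC), under which the data cover one optimal policy, and *realizability*, under which a class contains the function to be learned.

The LP formulation suits both. Its variable is a density ratio $w$, and the existence of a bounded optimal ratio $w^*$ is exactly SPC. The difficulty lies in the occupancy validity constraint, which has one equation per state. Ozdaglar, Pattathil, Zhang and Zhang (2023) enforce it with a second class, assumed to contain the sign of the constraint violation of *every* $w\in W$. This completeness assumption gives an $O(1/\sqrt n)$ rate. They also remove it, at the price of a value gap and a stronger coverage condition. They ask whether the constrained LP can reach the optimal rate, tractably, under standard SPC and realizability alone.

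**Contributions.** We answer this question by finding the minimax rate. Write $\varepsilon_1$ and $\varepsilon_2$ for the two terms in the abstract.

First, we give an LP that assumes only $w^*\in W$ and has error $O(\varepsilon_1+\kappa\varepsilon_2)$, where $\kappa=\min\{H,\sqrt{1+N/|S|}\}$ (Theorem 1). For convex $W$, this guarantee takes $O(n^2\log n)$ regressions (Proposition 1).

Second, we show that every learner has error $\Omega(\min\{1,\varepsilon_1+\varepsilon_2\})$, even when it is given the optimal value function $v^*$ (Theorem 2). A guarantee entirely free of $|S|$ is thus impossible, and a realizable value class does not improve the worst case.

Third, for finite $W$ we replace $\kappa$ by $\log|S|$ (Theorem 3). Up to this logarithm, the number of samples needed for a small accuracy $\epsilon$, with ratios bounded by $B_W$, is
$$n\asymp B_W\left[\frac{HL}{\epsilon^2}+\min\Big\{\Big(\frac H\epsilon\Big)^{4/3}|S|^{2/3}L^{1/3},\ \frac H\epsilon\,|S|^{3/4}L^{1/4}\Big\}\right].\tag{1}$$

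**Key techniques: a second-order error bound and generated constraints.** With fewer samples than states, the sign of the violation cannot be estimated. However, a useful constraint only has to be *correlated* with it. We build such a function from one half of the data and impose it on the other half. This makes the violation small in a $\chi^2$-type norm. A second constraint uses a crude estimate of the candidate's own value function. The remaining bias is the product of the two errors, and this product gives $\varepsilon_2$. Each constraint is linear in $w$ and is satisfied by $w^*$. Rejecting one candidate therefore removes a half-space, which makes the search tractable.

### 1.1 Related Work

**Upper bounds.** To our knowledge, the best earlier guarantee under our assumptions is the tabular one, $\tilde O(\sqrt{H|S|/N})$ (Li et al., 2024, improving Rashidinejad et al., 2021). It ignores $W$ and is vacuous for $N<|S|$. Guarantees free of $|S|$ make further assumptions:

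- completeness (Ozdaglar et al., 2023; Rashidinejad et al., 2023);
- realizability of the values of all candidate policies (Jiang and Huang, 2020);
- realizability of a regularized solution (Zhan et al., 2022; Liu et al., 2026);
- a gap, together with unique optimal actions or stronger coverage (Chen and Jiang, 2022; Ozdaglar et al., 2023).

For the evaluation of one given policy, van der Laan and Kallus (2026) show that ratio realizability can replace completeness. Theorem 2 shows that optimization behaves differently.

**Lower bounds.** Foster et al. (2022) prove an $\Omega(|S|^{1/3})$ bound under value realizability. Liu et al. (2026) prove an $\Omega(|S|^{1/2})$ bound under Bellman completeness and SPC. Neither provides the learner with a ratio class. With such a class, Zhan et al. (2022) and Chen and Jiang (2022) use tied optimal actions to defeat particular algorithms. Our construction also uses ties, and it applies to all algorithms.

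**Sources of the techniques.** The exponent $2/3$, and the device of masking light elements by heavy ones, come from closeness testing (Batu et al., 2013; Chan et al., 2014; Diakonikolas and Kane, 2016). Testing closeness with failure probability $e^{-L}$ also costs $\sqrt{|S|L}/\epsilon^2$ samples (Diakonikolas et al., 2021). That term is absent from (1), so testing the constraint as a black box would not give our rate. Learning a test direction on a split sample is a known device (Kim and Ramdas, 2024), as is the product form of the doubly robust bias (Tang et al., 2020). Section 5 builds on the replay of logged transitions (Fonteneau et al., 2010; Mandel et al., 2016).

### 1.2 Notation

We write $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$, whose value may change between lines. For a nonnegative vector $p$, let $\|f\|_p^2=\sum_sp(s)f(s)^2$. The symbols $\|\cdot\|_1$ and $\|\cdot\|_\infty$ have their usual meanings. $\mathrm{Poi}(\lambda)$ is the Poisson law with mean $\lambda$. Empty averages and $0/0$ equal $0$.

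## 2 Background

### 2.1 Model and Setup

Consider an MDP with finite state and action spaces $S,A$, transition kernel $P$, reward $r:S\times A\to[0,1]$, discount factor $\gamma\in[0,1)$ and initial distribution $\mu_0$. Let $H=1/(1-\gamma)$. A stationary policy $\pi$ has value function $v_\pi\in[0,H]^S$ and return $J(\pi)=(1-\gamma)\mu_0^\top v_\pi\in[0,1]$. Its occupancy measure is
$$\theta_\pi(s,a)=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb P_\pi(s_t=s,a_t=a).$$

The dataset consists of $n$ i.i.d. tuples $(s,a,r,s')$ with $(s,a)\sim\mu$ and $s'\sim P(\cdot\mid s,a)$. We take $n$ even and write $\mu(s,a)=\mu(s)\pi_\mu(a\mid s)$. As in Ozdaglar et al. (2023), the learner knows $\mu_0$ and the behavior policy $\pi_\mu$, but not $\mu$. It may randomize, and it outputs a stationary policy.

### 2.2 LP-based Reformulation

A function $w\ge0$ on $S\times A$ defines the policy $\pi_w(a\mid s)\propto w(s,a)\pi_\mu(a\mid s)$, taken uniform where this product vanishes for all $a$. Let $P_w$, $r_w$ and $v_w$ be its row-stochastic transition matrix, reward vector and value function. Put $T_wf=r_w+\gamma P_wf$. The outflow, inflow and constraint violation of $w$ are
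$$\theta_w(s)=\sum_a\mu(s,a)w(s,a),\qquad q_w=(1-\gamma)\mu_0+\gamma P_w^\top\theta_w,\qquad \xi_w=\theta_w-q_w .$$
The population LP maximizes $u(w)=\mathbb E[w(s,a)r]$ subject to $\xi_w=0$.

For $f:S\to\mathbb R$, define $g_f=f(s)-\gamma f(s')$ and $\sigma_w^2(f)=\mathbb E[w\,g_f^2]$. Then
$$f^\top\xi_w=\mathbb E[w\,g_f]-(1-\gamma)\mu_0^\top f,\qquad \sigma_w^2(f)\le2\|f\|^2_{\theta_w+q_w}.\tag{2}$$

### 2.3 Function Approximation

The following is our only assumption. It includes SPC with constant $B_W\ge1$.

**Assumption 1.** The functions in $W$ take values in $[0,B_W]$, and $\theta_{\pi^*}=\mu\cdot w^*$ for some $w^*\in W$ and some optimal policy $\pi^*$.

Put $N=n/(8B_W)$. If $W$ is finite, let $W_0=W$. Otherwise, let $W_0$ be a finite set of $[0,B_W]$-valued functions, with a *rounding map* $W\to W_0$ of sup-norm error at most $1/(2N)$. For a failure probability $\delta\in(0,1)$, set
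$$L=\log\frac{12|W_0|}{\delta},\qquad m=\min\{N,|S|\},\qquad \varepsilon_1=\sqrt{\frac{HL}N},\qquad\varepsilon_2=\frac{H\sqrt{|S|}\,(Lm)^{1/4}}N .$$
We assume $L\le|S|$, adding unreachable states if necessary.

## 3 Optimal $O(1/\sqrt n)$ Rate with Realizability-only Assumption

### 3.1 A Second-order Error Bound

We measure the violation in a weighted norm:
$$p_w(s)=\theta_w(s)+q_w(s)+\frac1N,\qquad \chi_w^2=\sum_s\frac{\xi_w(s)^2}{p_w(s)} .$$
The subscript $w$ is dropped when the candidate is fixed.

**Lemma 1.** Let $w\ge0$, $\hat v\in[0,H]^S$ and $\Delta=v_w-\hat v$. Then

1. $J(\pi_w)\ge u(w)-\hat v^\top\xi-\chi\|\Delta\|_p$;
2. $\|\Delta\|_p\lesssim H\|T_w\hat v-\hat v\|_\theta+H^2\chi+H\sqrt{|S|/N}$;
3. $\sigma^2(v_w)\le2H\|\theta\|_1+H^2\|\xi\|_1$.

The error bound of Ozdaglar et al. (2023) charges $H\|\xi\|_1$, which is of first order in the violation. Here, once the single number $\hat v^\top\xi$ is constrained, the charge is a product of two small quantities.

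### 3.2 A Reformulated LP & Main Result

Let $\kappa=\min\{H,\sqrt{1+N/|S|}\}$ and $\varepsilon=\varepsilon_1+\kappa\varepsilon_2$. If $\varepsilon>1/2$, every policy is $2\varepsilon$-optimal. We therefore assume $\varepsilon\le1/2$, which gives $L\le m$ and $n\ge32L$. Split the data into equal halves $\mathcal D_1$ and $\mathcal D_2$.

**Generating the constraints.** Draw $n'\sim\mathrm{Poi}(n/4)$ and take the first $n'$ samples of $\mathcal D_1$. The procedure fails if $n'>n/2$. Label each sample *out* or *in* by a fair coin, and give it an independent uniform variable $U\in[0,1]$. Also draw $\mathrm{Poi}((1-\gamma)N)$ independent states from $\mu_0$. For a candidate $w$, do the following.

- Retain the out-samples with $U<w(s,a)/B_W$. Let $X_s$ count those that start at $s$.
- Retain the in-samples with $U<\gamma w(s,a)/B_W$. Let $Y_s$ count those that end at $s$, plus the draws from $\mu_0$ equal to $s$.
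- Define the *soft sign* $x_w(s)=(X_s-Y_s)/(X_s+Y_s)$.
- Let $\hat T_wf(s)$ be the average of $r+\gamma f(s')$ over the retained out-samples that start at $s$. This operator is a contraction of $[0,H]^S$. Let $\hat v_w$ be its fixed point.

The generated discriminator class is
$$F=\{\tau_1x_w,\ \tau_2\hat v_w:\ w\in W_0\},\qquad \tau_1=\frac1{64}\sqrt{\frac Lm},\qquad\tau_2=\frac{L}{2N\varepsilon}.$$
Every $f\in F$ has $|g_f|\le1/2$, because $2\tau_1\le1/2$ and $H\tau_2\le\varepsilon/2$.

**The program.** Let $\hat{\mathbb E}$ denote the average over $\mathcal D_2$. Define
$$\hat u(w)=\hat{\mathbb E}[wr],\qquad \ell(w,f)=\hat{\mathbb E}\big[w\,(g_f-g_f^2)\big]-(1-\gamma)\mu_0^\top f .$$
The term $g_f^2$ gives each $w$ a slack adapted to its own variance, while keeping $\ell$ affine in $w$. Our program is
$$\max_{w\in W}\ \hat u(w)\qquad\text{s.t.}\qquad \hat{\mathbb E}[w]\le2,\qquad \ell(w,f)\le L/N\quad\forall f\in F.\tag{3}$$
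Call $w\in W_0$ *accepted* if it satisfies, to within $1/N$, the constraint $\hat{\mathbb E}[w]\le2$ and the two constraints that it generates itself.

**Theorem 1.** Under Assumption 1, the following holds with probability at least $1-\delta$. The ratio $w^*$ is feasible for (3), and every accepted $w\in W_0$ with $\hat u(w)\ge\hat u(w^*)-2/N$ satisfies
$$J(\pi^*)-J(\pi_w)\lesssim\varepsilon_1+\kappa\,\varepsilon_2 .$$
In particular, when $W$ is finite, the bound holds for the solution of (3).

The proof is in Appendix A. It uses only $\xi_{w^*}=0$, so the guarantee also holds against any other fixed policy whose ratio lies in $W$.

**Remark 1.** The leading term is of order $\sqrt{B_WHL/n}$. It is smaller, by a factor of order at least $\sqrt{B_WH}$, than the bound that Ozdaglar et al. (2023, Theorem 1) prove under completeness. For fixed $\gamma$ and $B_W$, Theorem 1 is nontrivial once $n\gtrsim|S|^{2/3}L^{1/3}$. Its leading term dominates once $n\gtrsim|S|^{3/2}/\sqrt L$.

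### 3.3 Convex Case

Program (3) may have exponentially many constraints, but only polynomially many need to be generated. A *regression oracle* takes one real target $y$ per sample of $\mathcal D_2$ and returns a minimizer of $\hat{\mathbb E}[(w-y)^2]$ over $W$.

**Proposition 1.** Let $W$ be convex. Whenever $w^*$ is feasible for (3), an accepted $w\in W_0$ with $\hat u(w)\ge\hat u(w^*)-2/N$ can be found in $O(n^2\log n)$ iterations. Each iteration makes one regression call, one rounding, and one computation of $(x_w,\hat v_w)$.

Computing $\hat v_w$ means solving a linear system with at most $n$ unknowns. If $W$ is the convex hull of $d$ functions, rounding the coefficients gives $\log|W_0|\lesssim d\log(dn)$. Regression is then a convex quadratic program, so the method is polynomial in $n$ and $d$.

## 4 Matching Lower Bound

In this section, $\varepsilon_1$ and $\varepsilon_2$ are evaluated at $L=d$.

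**Theorem 2.** Let $\gamma\in[1/2,1)$, $B_W\ge3$, $|A|=3$, $n\ge1$, and let $d$ be an integer with $1\le d<|S|$. There are a class $W$ of size $2^d$ and a family of instances satisfying Assumption 1, all with the same $\mu_0$, $\pi_\mu$, $r$ and $v^*$, such that every learner has, on some instance,
$$\mathbb P\Big(J(\pi^*)-J(\hat\pi)\ge c\min\{1,\varepsilon_1+\varepsilon_2\}\Big)\ge\frac1{14}.$$
Here $c>0$ is absolute. If $|S|\ge1000d$ and $N\ge d$, the bound $c\min\{1,\varepsilon_2\}$ holds on a family in which every suboptimal action has $v^*(s)-Q^*(s,a)\ge1$.

The proof is in Appendix B.

**Remark 2.** Take $d=1$. Constant accuracy then needs $\Omega(|S|^{2/3})$ samples, although there are only two candidate ratios, $v^*$ is known, and the gap is at least one. The $|S|$-free, gap-dependent guarantee of Ozdaglar et al. (2023) therefore has no analogue under standard SPC.

## 5 Sharp Dependence on the Horizon

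Theorems 1 and 2 differ by the factor $\kappa$, which can be large only when $N\gg|S|$ and $H\gg1$. In this regime, many states have enough data to be simulated. We now simulate where possible, and test the constraint only where the simulation stops.

Let $W$ be finite, $k=\lceil4+\log(|S|/\delta)\rceil$ and $\nu=N/(2k)$. For each $w\in W$, proceed as follows.

1. **Tapes.** Give the $n$ samples the successive arrival times of a Poisson process of rate $B_W$. Keep each sample with probability $w(s,a)/B_W$, and write it on a tape belonging to its state $s$. On each tape, also write *stop* entries at the times of an independent Poisson process of rate $1/\nu$. All tapes end at the arrival time of sample $n$.

2. **Runs.** Perform $k$ runs. Each launches $\mathrm{Poi}((1-\gamma)\nu)$ particles from $\mu_0$, and $\mathrm{Poi}(1)$ *extra* particles from every state. Particles are processed one at a time. A particle at $s$ reads the first unread entry of tape $s$. On a stop entry, it stops at $s$. On a transition, it collects the reward, and then moves to $s'$ with probability $\gamma$ and disappears otherwise.

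3. **Statistics.** In run $j$, let $X^j_s$ count the extra particles launched at $s$ whose first entry is a transition. Let $Y^j_s$ count the particles that stop at $s$, omitting extra particles that stop on their first entry. Let $\hat J(w)$ be the total reward of all runs divided by $k\nu$, and put
$$\Gamma(w)=\sum_s\big(\mathbf 1\{X^1_s>0\}-\mathbf 1\{Y^2_s>0\}\big)\big(\mathbf 1\{X^3_s>0\}-\mathbf 1\{Y^4_s>0\}\big).$$

A candidate *survives* if no tape runs out, $\hat{\mathbb E}[w]\le2$ and $\Gamma(w)\le4\sqrt{Lm}$. Let $\hat w$ maximize $\hat J$ among the survivors, and let it be arbitrary if there are none.

**Theorem 3.** Under Assumption 1, with probability at least $1-\delta$,
$$J(\pi^*)-J(\pi_{\hat w})\lesssim\varepsilon_1+k\,\varepsilon_2 .$$

The proof is in Appendix C. For $\delta=1/20$ and $|W|=2^d$ we have $L\asymp d$, so the three theorems give the following.

**Corollary 1.** In the parameter range of Theorem 2, let $\mathcal R$ be the smallest error achievable with probability $19/20$, in the worst case over classes of size $2^d$ and instances satisfying Assumption 1. With $\varepsilon_1,\varepsilon_2$ evaluated at $L=d$,
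$$\min\{1,\varepsilon_1+\varepsilon_2\}\ \lesssim\ \mathcal R\ \lesssim\ \min\Big\{1,\ \varepsilon_1+\min\big\{H,\sqrt{1+N/|S|},\log|S|\big\}\,\varepsilon_2\Big\}.$$
The same bounds hold if the learner is given $v^*$.

## 6 Concluding Remarks

Under realizability and SPC alone, a constrained LP attains the optimal $1/\sqrt n$ term. Dropping completeness costs the second-order term $\varepsilon_2$, and no algorithm avoids this cost.

Three limitations remain. The factor $\log|S|$ in Corollary 1 may be unnecessary. The horizon-optimal procedure enumerates $W$, while the tractable one may lose a factor $H$ in the second term. Finally, all our upper bounds assume exact realizability and a known behavior policy.

## A Omitted Details in §3

### A.1 Proof of Lemma 1

Write $v=v_w$. Since $r_w=v-\gamma P_wv$,
$$u(w)=\theta^\top r_w=v^\top(\theta-\gamma P_w^\top\theta)=v^\top\xi+J(\pi_w).$$
Part 1 follows from $v=\hat v+\Delta$ and the Cauchy–Schwarz inequality.

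For part 2, put $a=\|\Delta\|_\theta$, $a'=\|\Delta\|_q$ and $a_0=H\sqrt{|S|/N}$. Then $\|\Delta\|_p\le a+a'+a_0$, so we may assume $a+a'>a_0$. We have
$$|a^2-a'^2|=|\xi^\top\Delta^2|\le H\chi\|\Delta\|_p\le2H\chi(a+a'),$$
and hence $a'\le a+2H\chi$.

Let $b=T_w\hat v-\hat v$, so that $\Delta=b+\gamma P_w\Delta$. Jensen's inequality and $\gamma P_w^\top\theta\le q$ give $\|\gamma P_w\Delta\|_\theta\le\sqrt\gamma\,a'$. Therefore
$$a\le\|b\|_\theta+\sqrt\gamma\,(a+2H\chi).$$
Since $1-\sqrt\gamma\ge1/(2H)$, we obtain $a\le2H\|b\|_\theta+4H^2\chi$. This proves part 2.

For part 3, expand the square and use $\gamma P_wv=v-r_w$:
$$\sigma^2(v)=\theta^\top\big(2v\,r_w-v^2+\gamma^2P_wv^2\big)\le2H\|\theta\|_1-\xi^\top v^2 .\qquad\square$$

### A.2 Properties of the Generated Functions

Let $\|Z\|_{\psi_2}=\inf\{t>0:\mathbb Ee^{Z^2/t^2}\le2\}$. We use three standard facts (Vershynin, 2018, §§2.5–2.6):

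- Up to constants, $\|Z\|_{\psi_2}$ is the least $K$ such that $\mathbb P(|Z|>t)\le2e^{-t^2/K^2}$ for all $t>0$.
- Centering increases this norm by at most a constant factor.
- Independent centered variables satisfy $\|\sum_s Z_s\|_{\psi_2}^2\lesssim\sum_s\|Z_s\|_{\psi_2}^2$.

If the $Z_s$ are independent and $\|Z_s\|_{\psi_2}^2\le b_s\le1$, Jensen's inequality gives $\mathbb Ee^{Z_s^2}\le2^{b_s}$. Consequently
$$\mathbb P\Big(\sum_sZ_s^2>\sum_sb_s+t\Big)\le e^{-t}.\tag{4}$$

**Lemma 2.** Let $\bar Z$ be the average of $\mathrm{Poi}(\lambda)$ many i.i.d. variables in $[-1,1]$ with mean $z$. Then $\|\bar Z-z\|_{\psi_2}\lesssim(1+\lambda)^{-1/2}$.

*Proof.* Given that there are $j$ variables, Hoeffding's inequality gives $\mathbb P(|\bar Z-z|>t)\le2e^{-jt^2/2}$. This is also true for $j=0$. For $t\le2$, averaging over $j$ gives the bound
$$2\exp\big(-\lambda(1-e^{-t^2/2})\big)\le2e^{-\lambda t^2/5}.$$
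Finally, $|\bar Z-z|\le2$ always, which covers both $t>2$ and $\lambda\le1$. $\square$

For the analysis, extend $\mathcal D_1$ to an infinite i.i.d. sequence independent of $\mathcal D_2$. This changes nothing unless $n'>n/2$, an event of probability at most $e^{-n/12}\le e^{-L}$.

**Lemma 3.** For a fixed $w\in W_0$, with probability at least $1-3e^{-L}$,
$$x_w^\top\xi\ge\tfrac34\chi^2-\frac{CL}N,\tag{5}$$
$$\sigma^2(x_w)\le8\chi^2+\frac CN\big(\min\{|S|,N\|\theta+q\|_1\}+L\big),\tag{6}$$
$$\|T_w\hat v_w-\hat v_w\|_\theta^2\le CH^2|S|/N.\tag{7}$$

*Proof.* By Poisson thinning, the counts $X_s\sim\mathrm{Poi}(N\theta(s))$ and $Y_s\sim\mathrm{Poi}(Nq(s))$ are all independent. Put $\lambda_s=N(\theta(s)+q(s))$, so that
$$\chi^2=N\sum_s\frac{\xi(s)^2}{1+\lambda_s}.$$
States with $\lambda_s=0$ contribute nothing below. At any other state, $x_w(s)$ is the average of $\mathrm{Poi}(\lambda_s)$ signs with mean $N\xi(s)/\lambda_s$. Its expectation is
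$$\bar x(s)=(1-e^{-\lambda_s})\,N\xi(s)/\lambda_s .$$
By Lemma 2, the independent variables $x_w(s)-\bar x(s)$ have $\psi_2$-norms $\lesssim(1+\lambda_s)^{-1/2}$.

Since $1-e^{-\lambda}\ge\lambda/(1+\lambda)$, we have $\bar x^\top\xi\ge\chi^2$. Also $\|(x_w-\bar x)^\top\xi\|_{\psi_2}\lesssim\chi/\sqrt N$. Thus $x_w^\top\xi\ge\chi^2-C\chi\sqrt{L/N}$ with probability at least $1-e^{-L}$, which implies (5).

Since $(1-e^{-\lambda})^2/\lambda\le2/(1+\lambda)$, we have $\|\bar x\|^2_{\theta+q}\le2\chi^2$. By (4), with probability at least $1-e^{-L}$,
$$N\|x_w-\bar x\|_{\theta+q}^2\lesssim\sum_s\frac{\lambda_s}{1+\lambda_s}+L .$$
These two bounds and (2) give (6).

For (7), fix $f\in[0,H]^S$. By Lemma 2, the variables $\sqrt{N\theta(s)}\,(\hat T_wf-T_wf)(s)$ have $\psi_2$-norms $\lesssim H$, and they are independent. Apply (4) with $t=L+|S|$ at each of the $2^{|S|}$ vertices of $[0,H]^S$. With probability at least $1-e^{-L}$, every vertex satisfies
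$$N\|\hat T_wf-T_wf\|_\theta^2\lesssim H^2|S|.$$
The left side is convex in $f$, so the bound holds on the whole cube. Now take $f=\hat v_w$. $\square$

### A.3 Concentration of the Constraints

**Lemma 4.** Fix $w$ with values in $[0,B_W]$, and $f$ with $|g_f|\le1/2$. Each of the following five inequalities holds with probability at least $1-e^{-L}$ over $\mathcal D_2$:
$$\ell(w,f)\le f^\top\xi+\frac L{4N},\qquad f^\top\xi\le\ell(w,f)+4\sigma^2(f)+\frac L{4N},\tag{8}$$
$$\hat{\mathbb E}[w]\le(e-1)\|\theta\|_1+\frac L{4N},\qquad(1-e^{-1})\|\theta\|_1\le\hat{\mathbb E}[w]+\frac L{4N},\tag{9}$$
$$|\hat u(w)-u(w)|\lesssim\sqrt{L\|\theta\|_1/N}+L/N.\tag{10}$$

*Proof.* For $t\in[0,1]$, convexity gives $e^{ty}\le1+t(e^y-1)$. Take $t=w/B_W$, and let $y$ be any bounded function of a sample. Markov's inequality for the exponential of the sum over $\mathcal D_2$ shows that, with probability at least $1-e^{-L}$,
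$$\hat{\mathbb E}[wy]\le\mathbb E[w(e^y-1)]+\frac{2B_WL}n .$$
The last term equals $L/(4N)$. The choices $y=\pm1$ give (9).

For $|g|\le1/2$, we have $e^{g-g^2}-1\le g$ and $e^{-g+g^2}-1\le-g+4g^2$. So the choices $y=\pm(g_f-g_f^2)$, together with (2), give (8). Finally, (10) is Bernstein's inequality with $\mathbb E[w^2r^2]\le B_W\|\theta\|_1$. $\square$

### A.4 Proof of Theorem 1

The class $F$ is independent of $\mathcal D_2$. We work on the intersection of the following events:

- $n'\le n/2$;
- for $w^*$: the first inequality of (8) for each $f\in F$, the first inequality of (9), and (10);
- for each $w\in W_0$: Lemma 3, the second inequality of (8) for its own two functions, the second inequality of (9), and (10).

The total failure probability is at most $(9|W_0|+3)e^{-L}\le\delta$. Since $\xi_{w^*}=0$, $\|\theta_{w^*}\|_1=1$ and $e-1+1/4\le2$, the ratio $w^*$ is feasible.

Now let $w$ be accepted. By (9), $\|\theta\|_1\le6$, and hence $\|p\|_1\lesssim1+|S|/N$. By (8),
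$$f^\top\xi\le3L/N+4\sigma^2(f)\qquad\text{for }f\in\{\tau_1x_w,\tau_2\hat v_w\}.\tag{11}$$

**Step 1: the violation is small.** Apply (11) to $\tau_1x_w$, divide by $\tau_1$, and use (5) and (6):
$$\tfrac34\chi^2\le32\tau_1\chi^2+\frac CN\Big(\frac L{\tau_1}+\tau_1m+L\Big).$$
Since $32\tau_1\le1/2$, we obtain
$$\chi^2\lesssim\frac{\sqrt{Lm}}N\le\frac{|S|}N,\qquad H\chi\sqrt{|S|/N}\lesssim\varepsilon_2 .\tag{12}$$

**Step 2: the bias is of second order.** Let $\Delta=v_w-\hat v_w$. Lemma 1(2), (7) and (12) give $\|\Delta\|_p\lesssim H^2\sqrt{|S|/N}$. We also have $\|\Delta\|_p\le H\sqrt{\|p\|_1}\lesssim H\sqrt{1+|S|/N}$. Taking the smaller bound,
$$\|\Delta\|_p\lesssim\kappa H\sqrt{|S|/N},\qquad\chi\|\Delta\|_p\lesssim\kappa\varepsilon_2 .\tag{13}$$

**Step 3: the value constraint has small variance.** By the Cauchy–Schwarz inequality and (12),
$$H\|\xi\|_1\le H\chi\sqrt{\|p\|_1}\lesssim\varepsilon_2\sqrt{1+N/|S|}.$$
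Moreover, $\varepsilon_1\le1$ and $\varepsilon_1^2(1+N/|S|)\le1+H$. Hence $\varepsilon_1\sqrt{1+N/|S|}\le2\kappa$, and Lemma 1(3) gives
$$\frac LN\sigma^2(v_w)\lesssim\varepsilon_1^2\big(1+H\|\xi\|_1\big)\lesssim\varepsilon_1^2+\kappa\varepsilon_1\varepsilon_2\le\varepsilon^2 .$$
By (2), (13) and $L\le m$, we also have $\frac LN\sigma^2(\Delta)\lesssim\kappa^2\varepsilon_2^2$. Therefore $\frac LN\sigma^2(\hat v_w)\lesssim\varepsilon^2$. Applying (11) to $\tau_2\hat v_w$ yields
$$\hat v_w^\top\xi\le6\varepsilon+\frac{2L}{N\varepsilon}\sigma^2(\hat v_w)\lesssim\varepsilon .$$

**Step 4: conclusion.** Lemma 1(1) now gives $J(\pi_w)\ge u(w)-C\varepsilon$. By (10) and $\hat u(w)\ge\hat u(w^*)-2/N$, we have $u(w)\ge u(w^*)-C\varepsilon_1$. Since $u(w^*)=J(\pi^*)$, the theorem follows. $\square$

### A.5 Proof of Proposition 1

We use the relaxation method for linear inequalities (Motzkin and Schoenberg, 1954). Identify each function with its values on $\mathcal D_2$, and use the norm $\|w\|^2=\hat{\mathbb E}[w^2]$. Regression is then projection onto a convex set.

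Put $\eta=1/N$, fix a level $t$, and add the constraint $\hat u(w)\ge t$. Every constraint has the form $\hat{\mathbb E}[w\psi]\le b$ with $|\psi|\le1$.

Start from any $w\in W$ and round it to $\tilde w\in W_0$. Check at $\tilde w$ the level constraint, the constraint on $\hat{\mathbb E}[\tilde w]$, and the two constraints that $\tilde w$ generates. If all four hold to within $\eta$, declare success and return $\tilde w$. Otherwise, $w$ violates one of them by more than $\eta/2$. In that case, replace $w$ by the projection $w_+$ of $w-\eta\psi/2$ and repeat.

If $t\le\hat u(w^*)$, then $w^*$ satisfies the violated constraint, and
$$\|w_+-w^*\|^2\le\|w-w^*\|^2-\eta\,\hat{\mathbb E}[\psi(w-w^*)]+\frac{\eta^2}4\le\|w-w^*\|^2-\frac{\eta^2}4 .$$
Success therefore occurs within $4B_W^2/\eta^2=n^2/16$ updates. Declare failure if it does not.

Since $0\le\hat u(w^*)\le2$, we bisect over the multiples of $\eta$ in $[0,2]$. After $O(\log n)$ trials we have a successful level $t$ such that $t+\eta$ fails or exceeds $2$. Then $t+\eta>\hat u(w^*)$. The point returned at level $t$ is accepted and has objective at least $t-\eta\ge\hat u(w^*)-2\eta$. $\square$

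## B Omitted Details in §4

We construct one family for each term. In both, $A=\{0,1,2\}$ and $\mu_0$ is uniform on $d$ *roots* $o_1,\dots,o_d$. There is an absorbing *sink* with reward $0$, and unused states are unreachable copies of it. All other rewards equal $1$. The behavior policy is uniform on $\{1,2\}$ at the roots and takes action $0$ elsewhere. We set $\mu(\text{sink},0)=1-2/B_W$.

A uniformly random $b\in\{1,2\}^d$ selects one action at each root, and $W=\{w_b\}$. Put $z_j=1-\hat\pi(b_j\mid o_j)$. Suppose that, given the hidden variables of the other roots, the data laws for $b_j=1$ and $b_j=2$ are within total variation $\rho$. The two-point testing bound then gives
$$\mathbb Ez_j\ge(1-\rho)/2.\tag{14}$$
We also use that a variable $Z\in[0,1]$ with $\mathbb EZ\ge1/4$ has $\mathbb P(Z\ge1/8)\ge1/7$. It suffices to prove the theorem for a random instance, since some fixed instance then satisfies the same bound.

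### B.1 The Term $\varepsilon_1$

This is the usual tabular construction. Let $\lambda=(1-\gamma)/2$ and $\eta=\min\{1,\varepsilon_1/6\}$. At $o_j$, the probability of moving to the sink is $\lambda$ under action $b_j$, $(1+\eta)\lambda$ under action $3-b_j$, and $1$ under action $0$. Otherwise the state remains $o_j$. Set $\mu(o_j,1)=\mu(o_j,2)=1/(dB_W)$.

The value $v^*(o_j)=H/(1+\gamma/2)$ does not depend on $b$. The optimal ratio $w_b$ equals $B_W/(1+\gamma/2)$ at each $(o_j,b_j)$, is at most $1$ at the sink, and vanishes elsewhere. The loss in normalized value from $o_j$ is at least
$$\frac1{1+\gamma/2}-\frac1{1+\gamma(1+\eta z_j)/2}\ge\frac{\eta z_j}{12}.$$

The Bernoulli divergence satisfies $\mathrm{kl}(x,y)\le(x-y)^2/(y(1-y))$. So the KL divergence between the data laws before and after flipping $b_j$ is at most
$$\frac n{dB_W}\cdot4\eta^2\lambda=\frac{16N\eta^2}{dH}\le\frac12 .$$
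Pinsker's inequality and (14) give $\mathbb Ez_j\ge1/4$. With $Z=\frac1d\sum_jz_j$, we conclude that the error is at least $\eta/96$ with probability at least $1/7$.

If $N<d$, then $\varepsilon_1\ge1$. If $|S|<1000d$, then $\varepsilon_2\lesssim\varepsilon_1^2$. In either case this family proves the theorem. Otherwise we use whichever of the two families gives the larger bound.

### B.2 The Term $\varepsilon_2$

Assume $N\ge d$ and $|S|\ge1000d$. Set
$$M=\Big\lfloor\frac{|S|}{3d}\Big\rfloor,\qquad R=\frac{4800N}d,\qquad h=\min\Big\{\frac12,\frac RM\Big\},\qquad t=\frac1{10}\Big(\frac hM\Big)^{1/4}.$$

**Construction.** Each root $o_j$ has two *arms*. Arm $b_j$ is *sound* and the other is *faulty*. An arm consists of one reservoir state and $M$ ordinary states. Each arm state has a pair of weights $(y_s,y'_s)$. The reservoir has weights $(R,R)$. Ordinary states draw theirs independently from the following table.

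| probability | $h$ | $(1-h)/2$ | $(1-h)/2$ |
|---|---|---|---|
| sound arm | $(1,1)$ | $(t,t)$ | $(0,0)$ |
| faulty arm | $(1,1)$ | $(t,0)$ | $(0,t)$ |

States with weights $(0,t)$ are *traps*. Draw one more independent uniform variable $\omega\in\{1,2\}$. The transitions are as follows.

- At $o_j$, action $i\in\{1,2\}$ leads to a state $s$ of arm $i$ with probability proportional to $y'_s$.
- At an arm state that is not a trap, action $0$ returns to the root.
- At a trap, action $\omega$ returns to the root.
- All other actions lead to the sink.

Set $\mu(o_j,i)=1/(dB_W(1+\gamma))$ for $i=1,2$. Give each arm total mass $\gamma/(dB_W(1+\gamma))$, divided among its pairs $(s,0)$ in proportion to $y_s$. Together with the sink, the masses sum to one.

The sink can always be avoided. So $v^*=H$ at all roots and arm states, and every suboptimal action has gap $H-1\ge1$. It is optimal to take $b_j$ at $o_j$ and action $0$ on the sound arms. On these arms $y=y'$, so the occupancy measure of this policy is $\mu\cdot w_b$, where $w_b$ equals $B_W$ on the pairs just listed and vanishes elsewhere. The function $w_b$ does not depend on the weights or on $\omega$. Hence Assumption 1 holds with $|W|=2^d$.

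**The sound arm cannot be identified.** Fix $j$ and condition on the hidden variables of the other roots. Consider an auxiliary experiment that reveals, for each state in the two arms of $o_j$, independent counts with laws $\mathrm{Poi}(y_s)$ and $\mathrm{Poi}(y'_s)$.

Write $\Pi_\lambda=\mathrm{Poi}(\lambda)$. Let $Q_{\rm s}$ and $Q_{\rm f}$ be the laws of the pair of counts at an ordinary state of a sound and a faulty arm. Then
$$Q_{\rm s}-Q_{\rm f}=\frac{1-h}2\,(\Pi_t-\Pi_0)^{\otimes2},\qquad Q_{\rm s}\ge h\,\Pi_1^{\otimes2}.$$
Since $t\le1$,
$$\sum_{x\ge0}\frac{(\Pi_t(x)-\Pi_0(x))^2}{\Pi_1(x)}=e(1-e^{-t})^2+e^{1-2t}(e^{t^2}-1)\le2et^2 .$$
Thus the $\chi^2$-divergence of $Q_{\rm f}$ from $Q_{\rm s}$, and hence the KL divergence, is at most $e^2t^4/h$. Compare each value of $b_j$ with the case of two sound arms. By Pinsker's inequality, the two auxiliary experiments are within total variation
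$$2\sqrt{Me^2t^4/(2h)}\le0.04 .$$

The dataset can be simulated from these counts. First decide, for each sample, at which root–action pair, arm or sink it lies. The law of these choices does not involve the hidden variables. A sample at $(o_j,i)$ then needs one draw proportional to $y'$. A sample in an arm of $o_j$ needs one draw proportional to $y$; its next state is $o_j$, because traps have $y_s=0$. Listing the counted points in random order supplies such i.i.d. draws, unless one of the four lists runs out.

The expected number of draws needed is $16N/d$. By Markov's inequality, it exceeds $R/2$ with probability at most $32/4800$. By Chebyshev's inequality, one of the four reservoir counts is below $R/2$ with probability at most $16/R\le16/4800$. So the simulation fails with probability at most $0.01$ under either hypothesis. The data laws are therefore within total variation $0.06$, and (14) gives $\mathbb Ez_j\ge0.47$.

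**The faulty arm is costly.** By Chebyshev's inequality, the faulty arm has at least $M/8$ traps with probability at least $1-16/M\ge0.95$. By Markov's inequality, its ordinary states have total $y'$-weight at most $20(R+Mt)$ with probability at least $0.95$. On the intersection $E_j$ of these events, entering the faulty arm leads to a trap with probability at least
$$\tau=\frac{Mt}{168(R+Mt)} .$$
The variable $Z=\frac1d\sum_jz_j\mathbf 1_{E_j}$ has mean at least $0.37$, so $\mathbb P(Z\ge1/8)\ge1/7$.

Let $\varphi_{j,\omega}$ be the probability that $\hat\pi$, started at $o_j$, is not back at $o_j$ after two steps. Its normalized value from $o_j$ is at most $(1-\gamma^2)/(1-\gamma^2+\gamma^2\varphi_{j,\omega})$. Since $\gamma\ge1/2$, its loss from $o_j$ is at least $\Phi(\varphi_{j,\omega})$, where
$$\Phi(x)=\frac{Hx}{8+Hx}.$$

At a trap, the probabilities of falling into the sink under $\omega=1$ and under $\omega=2$ sum to at least one. Hence $\varphi_{j,1}+\varphi_{j,2}\ge z_j\tau$ on $E_j$. The function $\Phi$ is increasing and concave with $\Phi(0)=0$. So the errors of $\hat\pi$ under the two values of $\omega$ sum to at least $Z\,\Phi(\tau)$.

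The variable $\omega$ is independent of $b$, the weights and $\hat\pi$. With probability at least $1/14$, the error is therefore at least
$$\frac{\Phi(\tau)}{16}\gtrsim\min\Big\{1,\frac{HMt}R\Big\}\asymp\min\Big\{1,\frac{H\sqrt M\,\min\{M,R\}^{1/4}}R\Big\}\asymp\min\{1,\varepsilon_2\}.\qquad\square$$

**Remark 3.** Revealing the support of $\mu$ does not help. Add $\zeta>0$ to both weights of every ordinary state, and keep the same traps. Every arm state then has positive mass, and $w_b$ is still the optimal ratio. The data law and the trap probabilities are continuous at $\zeta=0$. Since $0.37>1/4$, the bound persists for small $\zeta$ with a smaller constant $c$.

## C Omitted Details in §5

We may assume $\varepsilon_1\le1/2$, so that $L\le m$ and $n\ge32L$. For the analysis, extend the dataset and the tapes indefinitely. The statistics of a candidate are unchanged unless one of its original tapes runs out.

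Fix $w$. By Poisson thinning, the tapes are independent i.i.d. sequences. An entry of tape $s$ is a transition with probability
$$\alpha_s=\frac{\nu\theta(s)}{1+\nu\theta(s)},$$
and a transition is distributed according to $\pi_w$ and $P$. No entry is read twice, so the particles follow independent Markov trajectories. Consequently the runs are independent, and each of the vectors $X^j$ and $Y^j$ has independent Poisson coordinates. The mean of $X^j$ is $\alpha$. Denote the mean of $Y^j$ by $\beta$, and put
$$\Lambda=\sum_s\alpha_s\le\min\{|S|,\nu\|\theta\|_1\}.$$

**Lemma 5.** We have $\mathbb E\hat J(w)=J(\pi_w)+v_w^\top(\alpha-\beta)/\nu$. If $\xi_w=0$, then $\alpha=\beta$.

*Proof.* In one run, let $z_s$ be the expected number of transitions read at $s$. Let $i_s$ be the expected number of arrivals at $s$, counting launches from $\mu_0$ but not launches of extra particles. Then
$$i=\nu(1-\gamma)\mu_0+\gamma P_w^\top z,\qquad z_s=\alpha_s(1+i_s),\qquad\beta_s=(1-\alpha_s)\,i_s .$$
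In particular $z-i=\alpha-\beta$. The expected reward of the run is
$$z^\top r_w=v_w^\top(z-\gamma P_w^\top z)=v_w^\top(\alpha-\beta)+\nu J(\pi_w).$$
The first two equations define an $\ell_1$-contraction in $z$, so their solution is unique. If $\xi_w=0$, then $z=i=\nu\theta$ is a solution. $\square$

**Lemma 6.** With probability at least $1-e^{-L}$,
$$|\hat J(w)-\mathbb E\hat J(w)|\lesssim\varepsilon_1+H\sqrt{k\Lambda L}/N .$$

*Proof.* Give each particle in advance a geometric lifetime with mean $H$. The lifetime bounds its reward, and has $j$th moment at most $j!H^j$. It is independent of the first entry read. After omitting the extra particles that stop at once, the expected number of particles is $K=k(\nu/H+\Lambda)$.

The total reward $G$ is a compound Poisson variable. For $|x|\le1/(2H)$,
$$\log\mathbb Ee^{x(G-\mathbb EG)}\le K\sum_{j\ge2}(|x|H)^j\le2KH^2x^2 .$$
A Chernoff bound gives $|G-\mathbb EG|\lesssim H(\sqrt{KL}+L)$ with probability at least $1-e^{-L}$. Divide by $k\nu=N/2$ and use $HL/N\le\varepsilon_1$. $\square$

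**Proof of Theorem 3.** Put $a_s=1-e^{-\alpha_s}$, $b_s=1-e^{-\beta_s}$ and $D=\sum_s(a_s-b_s)^2$. The statistic $\Gamma(w)$ is a sum of independent variables in $[-1,1]$, with
$$\mathbb E\Gamma(w)=D,\qquad\operatorname{Var}\Gamma(w)\le\sum_s(a_s+b_s)^2\le8\Lambda+2D .$$

*The ratio $w^*$ survives.* By Lemma 5, $\alpha=\beta$. Hence $D=0$ and the variance is at most $4\Lambda\le4m$. Bernstein's inequality gives $\Gamma(w^*)\le\sqrt{8Lm}+2L/3\le4\sqrt{Lm}$ with probability at least $1-e^{-L}$. The condition $\hat{\mathbb E}[w^*]\le2$ follows from (9).

It remains to check the tapes. They extend to time $4N=n/(2B_W)$, except with probability $e^{-n/6}\le e^{-L}$. The number of stop entries on tape $s$ up to that time is $\mathrm{Poi}(8k)$. The number of stop entries *read* from it is Poisson with mean $k(1-\alpha_s+\beta_s)=k$. By Poisson tail bounds, the first number exceeds $3k$ and the second is below $3k$, except with probability $2e^{-k}$. In that case an unread entry remains before time $4N$. So all tapes suffice, except with further probability $2|S|e^{-k}\le\delta/20$.

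*No survivor is substantially overestimated.* For each $w$, apply the second inequality of (9), Lemma 6, and Bernstein's inequality in the form
$$\Gamma(w)\ge D-\sqrt{2L(8\Lambda+2D)}-4L/3 .$$
A survivor has $\|\theta\|_1\le6$, so $\Lambda\le6m$. It follows that $D\lesssim\sqrt{Lm}$. Since $\alpha_s\le1$, we have $(\alpha_s-\beta_s)_+\le e\,|a_s-b_s|$. As $0\le v_w\le H$,
$$\frac{v_w^\top(\alpha-\beta)}\nu\le\frac{eH\sqrt{|S|D}}\nu\lesssim k\varepsilon_2 .$$
Also $H\sqrt{k\Lambda L}/N\lesssim k\varepsilon_2$, because $Lm\le|S|^2$. Lemmas 5 and 6 therefore give, for every survivor $w$,
$$\hat J(w)\le J(\pi_w)+C(\varepsilon_1+k\varepsilon_2).$$
They also give $\hat J(w^*)\ge J(\pi^*)-C(\varepsilon_1+k\varepsilon_2)$.

The total failure probability is at most $(3|W|+3)e^{-L}+\delta/20\le\delta$. Since $\hat J(\hat w)\ge\hat J(w^*)$, the theorem follows. $\square$

## References

- T. Batu, L. Fortnow, R. Rubinfeld, W. D. Smith and P. White. Testing closeness of discrete distributions. *Journal of the ACM*, 2013.
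- S.-O. Chan, I. Diakonikolas, G. Valiant and P. Valiant. Optimal algorithms for testing closeness of discrete distributions. *SODA*, 2014.
- J. Chen and N. Jiang. Offline reinforcement learning under value and density-ratio realizability: The power of gaps. *UAI*, 2022.
- I. Diakonikolas, T. Gouleakis, D. M. Kane, J. Peebles and E. Price. Optimal testing of discrete distributions with high probability. *STOC*, 2021.
- I. Diakonikolas and D. M. Kane. A new approach for testing properties of discrete distributions. *FOCS*, 2016.
- R. Fonteneau, S. Murphy, L. Wehenkel and D. Ernst. Model-free Monte Carlo-like policy evaluation. *AISTATS*, 2010.
- D. J. Foster, A. Krishnamurthy, D. Simchi-Levi and Y. Xu. Offline reinforcement learning: Fundamental barriers for value function approximation. *COLT*, 2022.
- N. Jiang and J. Huang. Minimax value interval for off-policy evaluation and policy optimization. *NeurIPS*, 2020.
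- I. Kim and A. Ramdas. Dimension-agnostic inference using cross U-statistics. *Bernoulli*, 2024.
- G. Li, L. Shi, Y. Chen, Y. Chi and Y. Wei. Settling the sample complexity of model-based offline reinforcement learning. *Annals of Statistics*, 2024.
- H. Liu, B. Snyder and C.-Y. Wei. On the complexity of offline reinforcement learning with $Q^\star$-approximation and partial coverage. arXiv:2602.12107, 2026.
- T. Mandel, Y.-E. Liu, E. Brunskill and Z. Popović. Offline evaluation of online reinforcement learning algorithms. *AAAI*, 2016.
- T. S. Motzkin and I. J. Schoenberg. The relaxation method for linear inequalities. *Canadian Journal of Mathematics*, 1954.
- A. Ozdaglar, S. Pattathil, J. Zhang and K. Zhang. Offline reinforcement learning via linear-programming with error-bound induced constraints. arXiv:2212.13861; conference version in *ICML*, 2023.
- P. Rashidinejad, B. Zhu, C. Ma, J. Jiao and S. Russell. Bridging offline reinforcement learning and imitation learning: A tale of pessimism. *NeurIPS*, 2021.
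- P. Rashidinejad, H. Zhu, K. Yang, S. Russell and J. Jiao. Optimal conservative offline RL with general function approximation via augmented Lagrangian. *ICLR*, 2023.
- Z. Tang, Y. Feng, L. Li, D. Zhou and Q. Liu. Doubly robust bias reduction in infinite horizon off-policy estimation. *ICLR*, 2020.
- L. van der Laan and N. Kallus. Fitted occupancy-ratio evaluation without Bellman completeness. arXiv:2607.05375, 2026.
- R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
- W. Zhan, B. Huang, A. Huang, N. Jiang and J. D. Lee. Offline reinforcement learning with realizability and single-policy concentrability. *COLT*, 2022.
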